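# Model Size Versus Local Maxima in Tree-Reweighted Message Passing: An Exact Trade-Off for Large Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential tree-reweighted message passing (TRW-S) can stop below the value of the linear programming (LP) relaxation, at a point satisfying weak tree agreement. One may try to avoid this by running it on a larger model, with clusters or auxiliary variables. We determine how much this can achieve in the worst case. We fix the graph, let the number of labels $K$ grow, and take pairwise costs in $[0,1]$. The larger model is chosen in advance, depends affinely on the costs, and must give a valid nonnegative lower bound. For every noninteger $c>2$, the least worst-case gap among models of size $K^c$ converges to a graph invariant $\gamma_{\lfloor c\rfloor}$. Models consisting of a single tree approach this limit. On the complete graph with $n$ nodes, $\gamma_k=\max\{0,\binom n2-(k-1)n\}$. On large grids, $\gamma_k$ is of order $1/k$ per pixel. For a graph of treewidth $\mathrm{tw}$, the exponent at which the gap vanishes lies between $\lceil \mathrm{tw}/2\rceil+1$ and $\mathrm{tw}+1$. Both ends are attained, the lower one by square grids and complete graphs.

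**Index Terms**—Energy minimization, message passing, weak tree agreement, linear programming relaxation, treewidth, Markov random fields.

## 1 INTRODUCTION

Let $G=(V,\mathcal E)$ be a connected graph with $n\ge2$ nodes, each taking a label in $[K]=\{1,\dots,K\}$. We consider energies

$$E(\mathbf x\mid\theta)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\theta_{st}(x_s,x_t).\tag{1}$$

Their minimization is NP-hard, and many practical methods work instead with the dual of an LP relaxation [19], [20]. Kolmogorov's TRW-S algorithm [9] improves a dual bound monotonically. He showed that the points at which it can make no further progress are those satisfying *weak tree agreement* (WTA).

With two labels, every WTA point maximizes the bound [10]. With three labels this is false [9, Appendix D]. Thus the algorithm can stop at a local maximum although the underlying problem is concave and solvable in polynomial time.

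### 1.1 Local Maxima and Larger Models

Local maxima depend on how the problem is written down [5]. One can add higher-order factors [11], [17], duplicate nodes, or introduce auxiliary variables. A junction tree removes all local maxima, but its size is of order $K^{\mathrm{tw}+1}$, where $\mathrm{tw}$ is the treewidth of $G$. We ask what happens between the original model and the junction tree: *with a model of a given size, how close to the LP value can message passing be guaranteed to get?*

We answer this for every fixed graph as $K\to\infty$. We allow any model that is fixed in advance, has costs affine in $\theta$, and gives a valid nonnegative lower bound on nonnegative energies. Its *gap* is the largest amount by which one of its WTA points falls below the LP value of (1), for pairwise costs in $[0,1]$. There are three main findings.

First, the optimal gap is a step function of the size exponent. For each integer $k\ge2$ there is a number $\gamma_k(G)$ that is approached with size $O(K^k)$ and cannot be improved upon with size $o((K/\log K)^{k+1})$. The models that approach it are single trees. In this worst-case sense, iterating on a loopy model gains nothing over one pass of dynamic programming with the same exponent.

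Second, the steps can be evaluated. We compute $\gamma_2$ for all graphs and every $\gamma_k$ for complete graphs. For large grids we find $\gamma_k$ up to a constant factor.

Third, no graph can have vanishing gap with an exponent below $\lceil\mathrm{tw}/2\rceil+1$. On square grids and complete graphs, the two families in the synthetic experiments of [9], this exponent suffices to make the gap exactly zero. On the $q\times q$ grid, therefore, guaranteeing the LP value takes size $K^{\lceil q/2\rceil+1}$, up to logarithmic factors. This is roughly the square root of the junction tree size.

### 1.2 Other Related Work

Voráček and Werner [18] proved that methods of this kind converge to fixed points. Our subject is the value reached there. Dlask and Werner [5] identified linear programs on which coordinate-wise optima are global, and asked how reformulation affects such optima. Průša and Werner [14] reduced general linear programming to the relaxation of (1).

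The closest earlier lower bound is due to Bessiere et al. [2]. They converted constraint propagation on a decomposition into a monotone circuit, and deduced that some global constraints have no polynomial-size decomposition. The conversion loses a polynomial factor, so it cannot locate an exponent. It also gives no matching construction for an optimization gap.

Our lower bound adapts Razborov's approximation method [15] and the lifting technique of [6], [12]. From this literature we borrow spread families [1] and the replacement of arbitrary target patterns by a constant one [12]. We apply these tools directly to the cyclic agreement conditions. The form of the result is reminiscent of the optimality of Sherali–Adams relaxations among linear programs [4].

The strategies of Section 3.1 are those of the existential pebble game [8]. The rings of Section 4.1 are analogues of tail-biting trellises, for which a square-root bound is known in coding theory [3]. Lemma 4.3 is a variant, with drift, of Meshulam's theorem on iterated affine projections [13].

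### 1.3 Outline

Section 2 fixes notation and defines the class of models. Section 3 states the theorems and proves the general trade-off. Section 4 evaluates it and proves the treewidth bounds. Section 5 discusses limitations. Two technical proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

A *model* consists of a graph, a finite label set at each node, and a set of permitted label pairs on each edge. Its *entries* are the symbol $const$, the node labels $(s;j)$, and the permitted pairs $(st;jj')$. Its *size* is the number of entries. A parameter vector $\theta$ assigns a real cost to each entry, and $\Phi(\theta)$ is the minimum energy.

A higher-order factor is represented by a node whose labels are tuples, with edges permitting only tuples that agree. Cluster relaxations are therefore models in this sense.

### 2.1 Linear Programming Relaxation

The local polytope consists of the vectors $\tau\ge0$, indexed by entries, with $\tau_{const}=1$ and

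$$\tau_{const}=\sum_j\tau_{s;j},\qquad \tau_{s;j}=\sum_{j'}\tau_{st;jj'}.\tag{2}$$

Let $\mathrm{LP}(\theta)$ be the minimum of $\langle\theta,\tau\rangle$ over this polytope. A *reparameterization* adds to $\theta$ a linear combination of the equations (2), and so preserves $\langle\theta,\tau\rangle$. If the polytope is nonempty, LP duality gives a reparameterization whose constant entry is $\mathrm{LP}(\theta)$ and whose other entries are nonnegative.

A set of entries is *closed* if it contains $const$ and, for each equation in (2), it contains the left-hand entry exactly when it contains some summand. This is arc consistency. The support of any point of the polytope is closed.

### 2.2 Weak Tree Agreement

Cover the nodes and edges of a model by trees $T$ with probabilities $\rho^T>0$. TRW-S maintains vectors $\theta^T$ on these trees such that $\sum_T\rho^T\theta^T$ is a reparameterization of $\theta$. Its bound is $\sum_T\rho^T\Phi(\theta^T)$.

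The collection $\{\theta^T\}$ is a *WTA point* if each tree has a nonempty set of minimizers such that these sets have equal projections on shared nodes and edges. From such a point TRW-S never changes the bound [9, Theorem 3.4]. We need two elementary facts, proved in Appendix A.

**Lemma 2.1.** *The following hold for every choice of trees.*

1. *If $\theta\ge0$ vanishes on a closed set, then splitting $\theta$ proportionally among the trees gives a WTA point with bound $0$.*
2. *If each component of the model's graph has at most one cycle, then every WTA point has bound $\mathrm{LP}(\theta)$.*

### 2.3 Reformulations

**Definition 2.2.** A *reformulation* for $(G,K)$ is a model, with a choice of trees, together with an affine map $R$ from energies (1) to its parameter vectors such that

$$0\le \mathrm{LP}(R(\theta))\le\Phi(\theta)\qquad\text{for all }\theta\ge0.\tag{3}$$

It is *plain* if $R$ is linear with nonnegative coefficients. Its *gap* is the supremum of $\mathrm{LP}(\theta)-b$, where $\theta\ge0$ has pairwise costs at most $1$ and $b$ is the bound at a WTA point of $R(\theta)$.

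Condition (3) asks only for a valid bound that is no worse than the trivial one. The new variables need not have any interpretation, and the new relaxation may be tighter or looser than the original one. Adding clusters and distributing the terms of (1) among them gives a plain reformulation. The gap is always measured against the LP value of the *original* energy.

## 3 SIZE VERSUS GAP

### 3.1 Consistent Energies

A *$k$-strategy* is a nonempty family $\mathcal H$ of partial labelings of $G$, each defined on at most $k$ nodes, with two properties. It is closed under restriction, and each member defined on fewer than $k$ nodes extends within $\mathcal H$ to any further node.

**Definition 3.1.** An energy on $G$, with arbitrary finite label sets, is *$k$-consistent* if its unary costs are zero, its pairwise costs lie in $\{0,1\}$, and some $k$-strategy uses only pairs of cost zero. Put

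$$\gamma_k(G)=\sup\{\mathrm{LP}(\theta):\theta\text{ is a $k$-consistent energy on }G\}.$$

The numbers $\gamma_k(G)$ lie in $[0,|\mathcal E|]$, do not increase with $k$, and vanish for $k\ge n$.

### 3.2 Main Theorems

**Theorem 3.2.** *For every connected $G$, integer $k\ge2$ and $\varepsilon>0$, there is a constant $C$ such that the following hold for all $K\ge2$.*

1. *For every reformulation $R$ of size at most $(K/(C\ln K))^{k+1}$, there is an energy $\theta$ with costs in $\{0,1\}$ such that $\mathrm{LP}(\theta)\ge\gamma_k(G)-\varepsilon$ and $R(\theta)$ has a WTA point with bound $0$. If $R$ is plain, the proportional splitting of $R(\theta)$ is such a point.*
2. *There is a plain reformulation of size at most $CK^k$ whose graph is a tree and whose gap is at most $\gamma_k(G)+\varepsilon$.*

Proportional splitting corresponds to zero messages. For plain reformulations, Part 1 therefore describes the actual run of TRW-S from its usual starting point.

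Letting $K\to\infty$ and then $\varepsilon\to0$ gives the following.

**Corollary 3.3.** *Fix $G$ and a noninteger $c>2$. The infimum of the gaps of reformulations of size at most $K^c$ tends to $\gamma_{\lfloor c\rfloor}(G)$ as $K\to\infty$. The limit is the same if only trees are allowed.*

The next theorem evaluates this limit. All grids have the four-neighborhood system and side $q\ge2$.

**Theorem 3.4.** *Let $k\ge2$.*

1. *Every connected graph satisfies $\gamma_k\ge|\mathcal E|-(k-1)n$ and $\gamma_2=\max\{0,|\mathcal E|-n\}$.*
2. *The complete graph satisfies $\gamma_k=\max\{0,\binom n2-(k-1)n\}$.*
3. *The $q\times q$ grid satisfies*
$$2k\Big\lfloor\frac q{4k}\Big\rfloor\Big\lfloor\frac q{2k}\Big\rfloor\le\gamma_k\le\frac{q^2}{k-1}.$$

Finally, let $w(G)$ be the least $k\ge2$ with $\gamma_k(G)=0$. By Theorem 3.2, this is the exponent at which the gap can be made arbitrarily small.

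**Theorem 3.5.** *Every connected graph satisfies*

$$\lceil \mathrm{tw}/2\rceil+1\le w(G)\le \mathrm{tw}+1.$$

*The upper bound is attained for every value of the treewidth. Square grids and complete graphs attain the lower bound, and for them a plain reformulation of size $O(K^{w(G)})$ has gap exactly zero.*

### 3.3 Proof of Theorem 3.2, Part 1

If $k\ge n$, take $\theta=0$. By (3) and duality, $R(0)$ has a nonnegative reparameterization vanishing on the support of an LP optimum. If $R$ is plain, then $R(0)=0$. Lemma 2.1 applies in either case.

Now let $k<n$. Choose a $k$-consistent energy $\theta^\circ$, with strategy $\mathcal H$, such that $\mathrm{LP}(\theta^\circ)\ge\gamma_k-\varepsilon$. By duplicating labels, assume that each node has label set $[D]$. Put

$$\kappa=12n^2D\ln(KD).$$

It suffices to treat reformulations of size $N<(K/\kappa)^{k+1}$. In particular, $K>\kappa$.

Give each pair $(s,j)\in V\times[K]$ an independent uniform *color* $\chi_s(j)\in[D]$. Define $\theta$ by zero unary costs and

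$$\theta_{st}(j,j')=\theta^\circ_{st}(\chi_s(j),\chi_t(j')).$$

Pushing a fractional labeling forward along $\chi$ shows that $\mathrm{LP}(\theta)\ge\mathrm{LP}(\theta^\circ)$. We will show that, for some $\chi$, a nonnegative reparameterization of $R(\theta)$ vanishes on a closed set.

#### 3.3.1 Entries as Sets of Labelings

Write $R(\theta)=R_0+\sum_\alpha\theta_\alpha R_\alpha$, where $\alpha$ ranges over the unary and pairwise entries of (1). By (3), $\langle R_0+\lambda R_\alpha,\tau\rangle\ge0$ for all $\lambda\ge0$ and all feasible $\tau$. Hence $R_0$ and all $R_\alpha$ have nonnegative LP values. Replace each by a nonnegative reparameterization. If $R$ is plain, no replacement is needed.

For $\mathbf x\in[K]^V$, consider the energy with cost $0$ on the entries used by $\mathbf x$ and cost $1$ on all others. By (3), its image has an LP solution $\tau^{\mathbf x}$ of value zero. For each entry $\omega$ of the reformulation, put

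$$X_\omega=\{\mathbf x:\tau^{\mathbf x}_\omega>0\}.$$

These sets have the following properties.

- **(P1)** $X_{const}=[K]^V$. In each equation (2), the set of the left-hand entry is the union of the sets of the summands.
- **(P2)** If $X_\omega\ne\emptyset$, then $(R_0)_\omega=0$. If $(R_\alpha)_\omega>0$, then every member of $X_\omega$ uses $\alpha$.

#### 3.3.2 Cores

Let $\xi$ be a partial labeling on $|\xi|\le k$ nodes. Call $\xi$ a *core* of $X\subseteq[K]^V$ if there is a nonempty *witness* $Y\subseteq X$ such that:

- every member of $Y$ extends $\xi$;
- for every partial labeling $\sigma$ of nodes outside the domain of $\xi$, at most $\kappa^{-|\sigma|}|Y|$ members of $Y$ extend $\sigma$.

A core of a set is also a core of every superset.

**Lemma 3.6.** *There is a nonempty $Z\subseteq[K]^V$ such that, for every $\omega$, each member of $Z\cap X_\omega$ extends a core of $Z\cap X_\omega$.*

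**Proof.** We first show that any $X$ with $|X|>(\kappa/K)^{k+1}K^n$ has a core. Take an inclusion-maximal partial labeling $\xi$ extended by at least $\kappa^{-|\xi|}|X|$ members of $X$. Since $\xi$ has only $K^{n-|\xi|}$ extensions and $K>\kappa$, we get $|\xi|\le k$. By maximality, the members extending $\xi$ form a witness.

Start with $Z=[K]^V$. While some $\mathbf x\in Z\cap X_\omega$ extends no core of $Z\cap X_\omega$, delete $\mathbf x$ from $Z$ and charge it to $\omega$.

The set charged to a fixed $\omega$ has no core. Otherwise, consider the first deleted member of a witness. At that moment the whole witness was still in $Z\cap X_\omega$, so the deletion could not have been charged to $\omega$. Thus at most $N(\kappa/K)^{k+1}K^n<K^n$ labelings are deleted. ∎

The set $Z$ does not depend on $\chi$. Write $\chi(\xi)$ for the partial labeling formed by the colors of $\xi$, and define

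$$S=\{\omega: Z\cap X_\omega\text{ has a core }\xi\text{ with }\chi(\xi)\in\mathcal H\}.$$

The vector $R(\theta)$ vanishes on $S$. Indeed, let $\omega\in S$, with core $\xi$. Then $(R_0)_\omega=0$ by (P2). Suppose that $(R_\alpha)_\omega>0$ for a pair $\alpha$. Every member of a witness uses $\alpha$, so $\xi$ contains both ends of $\alpha$, because $\kappa>1$. Since $\chi(\xi)\in\mathcal H$, we have $\theta_\alpha=0$.

#### 3.3.3 Closedness

By (P1), if a summand of an equation belongs to $S$, then so does its left-hand entry. The converse holds with high probability.

**Lemma 3.7.** *Fix an equation (2) with left-hand entry $\omega$, and a core $\xi$ of $Z\cap X_\omega$. The probability that $\chi(\xi)\in\mathcal H$ but no summand belongs to $S$ is at most $(KD)^{-3n}$.*

**Proof.** Fix a witness $Y$ for $\xi$. For each $\mathbf x\in Y$, use (P1) and Lemma 3.6 to choose a summand $\omega_{\mathbf x}$ and a core $\xi_{\mathbf x}$ of $Z\cap X_{\omega_{\mathbf x}}$ that $\mathbf x$ extends.

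Condition on a value $\chi(\xi)\in\mathcal H$. Restrict it to the common domain of $\xi$ and $\xi_{\mathbf x}$, and extend the result within $\mathcal H$ to the domain of $\xi_{\mathbf x}$. This prescribes target colors for the pairs in $\xi_{\mathbf x}\setminus\xi$. Prescribe arbitrary targets for the remaining pairs in $\mathbf x\setminus\xi$. If some $\mathbf x$ receives all its targets, then $\omega_{\mathbf x}\in S$.

Replacing all targets by color $1$ does not increase the probability of this event. To see this, make the replacement at one pair $(s,j)$ at a time, conditioning on all other colors. If these do not already decide the event, its probability is at least $1/D$ before the replacement and exactly $1/D$ after it.

We now use Janson's inequality [7, Theorem 2.14]. A random set with independently chosen elements contains no member of a given family with probability at most $\exp(-\mu^2/2\Delta)$. Here $\mu$ is the expected number of members contained, and $\Delta$ is the expected number of ordered intersecting pairs contained, including equal pairs.

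Apply this to the sets $\mathbf x\setminus\xi$, which have size $\ell=n-|\xi|\ge1$, and to the random set of pairs with color $1$. We have $\mu=|Y|D^{-\ell}$. Summing over possible intersections and using the witness condition gives

$$\Delta\le\mu^2\sum_{i=1}^{\ell}\binom\ell i\Big(\frac D\kappa\Big)^i\le\mu^2\,\frac{2nD}{\kappa}.$$

The failure probability is therefore at most $\exp(-\kappa/(4nD))=(KD)^{-3n}$. ∎

An equation whose left-hand entry has a core has at least one summand. There are at most $2N<2K^n$ such equations, and at most $(K+1)^n$ partial labelings. Since $n\ge3$, the total failure probability is at most

$$2K^n(K+1)^n(KD)^{-3n}<D^{-k}.$$

On the other hand, $Z=Z\cap X_{const}$ has a core, and its coloring belongs to $\mathcal H$ with probability at least $D^{-k}$. Hence for some $\chi$ we have $const\in S$ and no failure occurs. Then $S$ is closed, and Lemma 2.1 completes the proof. ∎

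### 3.4 Proof of Theorem 3.2, Part 2

We construct trees along which the optimal dual messages nearly cancel. We then show by duality that any unavoidable remainder yields a $k$-consistent energy.

#### 3.4.1 Two Lemmas on Messages

**Lemma 3.8.** *If the pairwise costs of $\theta$ lie in $[0,1]$, there are numbers $m_{st}(j)\in[-\frac12,\frac12]$ such that*

$$m_{st}(j)+m_{ts}(j')\le\theta_{st}(j,j'),\qquad
\sum_s\min_j\Big\{\theta_s(j)+\sum_tm_{st}(j)\Big\}=\mathrm{LP}(\theta).$$

**Proof.** Apart from the range of $m$, this is LP duality. On each edge, raise $m_{st}$ and then $m_{ts}$ as far as the inequalities allow. This preserves optimality and puts each label in a tight pair. Consequently $\min m_{st}\ge-\max m_{ts}$, and symmetrically. Also $\max m_{st}+\max m_{ts}\le1$. Now shift the two messages by opposite constants so that their maxima coincide. ∎

**Lemma 3.9.** *Let $y\in\mathbb R^{V\cup\mathcal E}$ have $y_{st}\le0$ on all edges. Consider a $k$-strategy in which a label of $s$ is a vector $(m_{st})_t$ with entries in $[-\frac12,\frac12]$. Suppose that every member satisfies*

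$$\sum_tm_{st}\ge y_s,\qquad m_{st}+m_{ts}+y_{st}\le0\tag{4}$$

*on the nodes and edges within its domain. Then $\gamma_k\ge\sum_{v\in V\cup\mathcal E}y_v$.*

**Proof.** Round all coordinates down to multiples of $\delta>0$, and take the rounded vectors occurring at $s$ as its finite label set. Give a pair cost $1$ if $m_{st}+m_{ts}+y_{st}>0$, and cost $0$ otherwise. The rounded strategy shows that this energy is $k$-consistent.

Every pair costs at least $m_{st}+m_{ts}+y_{st}$, since this quantity is at most $1$. Taking expectations under a fractional labeling and regrouping by nodes gives an LP value of at least $\sum_vy_v-2\delta|\mathcal E|$. Let $\delta\to0$. ∎

#### 3.4.2 Derivations

Consider vectors indexed by the directed edges of $G$, with standard basis $e_{st}$. For $X\subseteq V$, let $L(X)$ be the span of the $e_{st}$ with $s\in X$. For nodes and edges put

$$a_s=\sum_te_{st},\qquad a_{st}=-e_{st}-e_{ts}.$$

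A *derivation* of a vector $\varphi$ is a finite rooted tree. Each vertex $u$ carries a *bag* $X_u\subseteq V$ of at most $k$ nodes and a vector $\varphi_u\in L(X_u)$. The root carries $\varphi$, and each vertex is of one of three kinds.

- At an *inner vertex*, the vectors of the children lie in $L(X_u)$ and sum to $\varphi_u$.
- At a *term leaf*, $\varphi_u=\lambda a_v$ for a weight $\lambda\ge0$ and a node or edge $v$ contained in $X_u$.
- At a *free leaf*, $\varphi_u$ is arbitrary.

Let $h_v$ be the total weight of the term leaves for $v$. The *waste* $\eta$ is half the sum of $\|\varphi_u\|_1$ over the free leaves.

**Lemma 3.10.** *A derivation of $0$ with $h_s=1$ for all nodes and $h_{st}\le1$ for all edges gives a plain tree reformulation of size $O(K^k)$ and gap at most $\eta$.*

**Proof.** The labels of $u$ are the labelings of $X_u$. Subdivide each tree edge by a vertex whose bag is the intersection of the two bags, and permit only agreeing labels. Each edge then has at most $K^k$ permitted pairs. A term leaf receives the cost $\lambda\theta_v$. Since $0\le h\le1$, condition (3) holds.

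Take $m$ from Lemma 3.8 and any permitted labeling of the tree. Let $m^u$ be the vector of messages evaluated at the labels in bag $u$. Adjacent bags agree, so $\langle\varphi_u,m^u\rangle$ is additive at inner vertices. Its sum over all leaves is therefore zero.

By Lemma 3.8, the quantities $\lambda\theta_v+\langle\varphi_u,m^u\rangle$ at the term leaves sum to at least $\mathrm{LP}(\theta)$. The quantities $\langle\varphi_u,m^u\rangle$ at the free leaves sum to at most $\eta$ in absolute value. So the energy is at least $\mathrm{LP}(\theta)-\eta$. On a tree the relaxation is exact, and Lemma 2.1 applies. ∎

#### 3.4.3 Duality

For $b\in\mathbb R_{\ge0}^{V\cup\mathcal E}$, let $p(b)$ be the infimum of the waste over derivations of $0$ with $h_s=b_s$ and $h_{st}\le b_{st}$. Derivations do not depend on $K$, so it remains to prove that $p(\mathbf 1)\le\gamma_k$.

The function $p$ is finite, because each term leaf can be cancelled by a free leaf. It is sublinear, because derivations can be scaled and joined under a new root. Take a subgradient $y$ at the interior point $\mathbf 1$. Then

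$$\langle y,\mathbf 1\rangle=p(\mathbf 1),\qquad \langle y,b\rangle\le p(b)\quad(b\ge0).\tag{5}$$

Moreover $y_{st}\le0$, since $p$ is nonincreasing in $b_{st}$.

For $\varphi\in L(X)$ with $|X|\le k$, let $F(\varphi)$ be the supremum of $\langle y,h\rangle-\eta$ over all derivations of $\varphi$. This does not depend on $X$. On each such $L(X)$, the function $F$ is positively homogeneous and superadditive. By (5), $F(0)=0$. Single leaves give

$$F(\varphi)\ge-\tfrac12\|\varphi\|_1,\qquad F(a_v)\ge y_v.\tag{6}$$

Also $F(\varphi)\le-F(-\varphi)$, so $F$ is finite.

Regard $m\in L(X)$ as a labeling of $X$ by vectors. Let $\mathcal H$ consist of those $m\in L(X)$, for $|X|\le k$, that satisfy

$$\langle\varphi,m\rangle\ge F(\varphi)\qquad\text{for all }\varphi\in L(X).$$

This family contains the empty labeling and is closed under restriction. It has the extension property by the Hahn–Banach theorem, applied to the sublinear function $-F$. By (6), its coordinates lie in $[-\frac12,\frac12]$ and satisfy (4). Lemma 3.9 gives $\gamma_k\ge\langle y,\mathbf 1\rangle=p(\mathbf 1)$. ∎

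## 4 EVALUATING THE TRADE-OFF

We bound $\gamma_k$ from below by exhibiting consistent energies. For upper bounds we use Part 1 of Theorem 3.2: if reformulations of size $O(K^k)$ have gap at most $g$ for all $K$, then $\gamma_k\le g$.

### 4.1 Rings

A *ring of width $k$* is a cyclic sequence of bags, each with at most $k$ nodes, such that the bags containing any given node form a nonempty cyclic interval. An edge is *covered* if it lies in some bag.

**Lemma 4.1.** *Partition $V$ into parts and choose a ring of width $k$ on each part. If $g$ edges of $G$ remain uncovered, there is a plain reformulation of size $O(K^k)$ and gap at most $g$.*

**Proof.** Insert the intersection between consecutive bags, and turn each ring into a cycle model as in Lemma 3.10. Assign each unary term and each covered pairwise term to one bag containing it. Condition (3) holds.

In a fractional labeling of this model, each node of $G$ has the same marginal throughout its interval. We thus obtain consistent marginals on nodes and covered edges. Giving the uncovered edges product marginals shows that $\mathrm{LP}(\theta)\le\mathrm{LP}(R(\theta))+g$. Now apply Lemma 2.1. ∎

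**Lemma 4.2.** *The $q\times q$ grid has a ring of width $\lceil q/2\rceil+1$ that covers all edges.*

**Proof.** The grid consists of $\lceil q/2\rceil$ concentric layers. Each is a cycle, except for the central node when $q$ is odd. Put one token on each layer, along the left half of a middle row. Every token on a cycle will make one clockwise lap, one edge at a time.

The edges joining two consecutive layers do not cross. When they are listed clockwise from the starting edge, their endpoints advance clockwise on both layers. So the moves of the two tokens can be interleaved in such a way that each joining edge carries both tokens at some moment. Combine these schedules from the center outward, inserting the moves of each new token among those of the preceding one.

For each move, form a bag from the current token positions and the destination of the moving token. These bags cover all edges. Each node lies in the bags from its token's arrival to its departure, which form a cyclic interval. A central node lies in all bags. ∎

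### 4.2 Proof of Theorem 3.4

*Part 1.* Let a label of $s$ be a choice of at most $k-1$ incident edges. An edge costs $1$ if neither endpoint chooses it, and $0$ otherwise. The zero-cost partial labelings on at most $k$ nodes form a $k$-strategy, since a new node can choose all its edges to the nodes already labeled.

In a fractional labeling, the expected number of choices is at most $(k-1)n$. Hence the LP value is at least $|\mathcal E|-(k-1)n$.

For the upper bound on $\gamma_2$, keep the terms on a connected spanning subgraph with $\min\{n,|\mathcal E|\}$ edges. It has at most one cycle, and each discarded edge lowers the LP value by at most $1$. Lemma 2.1 applies.

*Part 2.* Use the bags $\{i,\dots,i+k-1\}$ modulo $n$. They cover $\min\{(k-1)n,\binom n2\}$ edges. Lemma 4.1 then matches the lower bound of Part 1.

*Part 3.* Cut the grid into square blocks of side $2(k-1)$, truncated at the boundary. This cuts at most $q^2/(k-1)$ edges. By Lemma 4.2, each block has a ring of width $k$ covering its edges; for a truncated block, omit the missing nodes. Lemma 4.1 gives the upper bound.

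For the lower bound, we encode the pigeonhole principle on a block with $4k$ rows and $2k$ columns. A label consists of bits $z,\ell,r,u,d$ satisfying the integer equations

$$r=\ell+z,\qquad d=u+z.$$

We require $\ell=0$ in the first column and $r=1$ in the last. A horizontal edge costs $1$ if $r$ on its left differs from $\ell$ on its right. A vertical edge costs $1$ if $d$ above differs from $u$ below. All other pairs cost $0$.

Consider a fractional labeling. By telescoping, the expected sum of $z$ in a row is at least $1$ minus the cost of that row's edges. The expected sum in a column is at most $1$ plus the cost of that column's edges. So the total cost is at least $4k-2k=2k$.

To label a set $X$ of at most $k$ cells, take a partial matching of rows to columns that covers every row and column meeting $X$. Let $z$ indicate a matched cell, and let $\ell$ and $u$ count the matched cells to the left in its row and above in its column. The resulting labels have zero cost, and each depends only on the partners of its row and column.

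If $|X|<k$, at most $2k-2$ matched cells are needed to retain these labels. After discarding the others, we can match any further row and column. Thus these labelings form a $k$-strategy.

Finally, place $\lfloor q/4k\rfloor\lfloor q/2k\rfloor$ disjoint blocks in the grid, with zero cost on all remaining edges, and play the strategies independently. ∎

### 4.3 Proof of Theorem 3.5

A junction tree has size $O(K^{\mathrm{tw}+1})$ and gap zero, so $w(G)\le\mathrm{tw}+1$. A $t$-tree on $n>t$ nodes has treewidth $t$ and $tn-\binom{t+1}2$ edges. For $n>\binom{t+1}2$ and $t\ge2$, Theorem 3.4 gives $\gamma_t>0$, so the upper bound is attained. The case $t=1$ is immediate.

The $q\times q$ grid has treewidth $q$, and the complete graph has treewidth $n-1$. In both cases the rings constructed above cover all edges at width $\lceil\mathrm{tw}/2\rceil+1$, and so have gap zero.

It remains to show that $\gamma_k>0$ whenever $2k-1\le\mathrm{tw}$. We construct a strategy from flows in which every labeled node is a source, while the only sink stays away from the labeled nodes. The difficulty is that moving the sink around a cycle builds up circulation. The following lemma, proved in Appendix B, keeps the flows bounded.

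**Lemma 4.3.** *For a finite family $\mathcal U$ of subspaces of a Euclidean space and $B\ge0$, there is a constant $C$ with the following property. Let $U_1,\dots,U_T\in\mathcal U$, and let $P_i$ be the orthogonal projection onto $U_i^\perp$. Suppose that vectors $b_1,\dots,b_T$ satisfy*

$$\operatorname{dist}(b_i+\dots+b_j,\;U_i+\dots+U_j)\le B\qquad(i\le j).\tag{7}$$

*Then the sequence $z_0=0$, $z_i=P_i(z_{i-1}+b_i)$ satisfies $\|z_T\|\le C$.*

#### 4.3.1 The Strategy

By the theorem of Seymour and Thomas [16], $G$ has a *haven*. This is a map assigning to each $X\subseteq V$ with $|X|\le\mathrm{tw}$ a component $\beta(X)$ of $G-X$, such that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

Fix a node $r(X)\in\beta(X)$. Let $U(X)$ be the space of circulations supported within $\beta(X)$. A *transfer* is a flow of $n$ units along a simple path; its Euclidean norm is at most $n^{3/2}$.

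A *play* is a sequence $X_0=\emptyset,X_1,\dots,X_T$ of sets of at most $k$ nodes, each obtained from the preceding one by adding or removing one node. Put $A_i=X_{i-1}\cap X_i$, which is the smaller of the two sets. Let $b_i$ be a transfer from $r(X_{i-1})$ to $r(X_i)$ within $\beta(A_i)$, and put $U_i=U(X_i)$.

Fix a flow $f_0$ with net outflow $1$ at every node except $r(\emptyset)$, and define

$$f_i=P_i(f_{i-1}+b_i).$$

The projection subtracts a circulation. Hence $f_i$ has net outflow $1$ at every node except $r(X_i)$, and in particular on $X_i$. Moreover, $f_i-f_{i-1}$ is supported within $\beta(A_i)$, so the flow on edges incident to $A_i$ is unchanged.

Label each $s\in X_T$ by the vector of flows $f_T(s\to t)$. Taken over all plays, these partial labelings form a $k$-strategy: restriction and extension are obtained by continuing the play.

#### 4.3.2 Boundedness

We verify (7) with $B=4n^{3/2}$. The case $i=j$ is clear. For $i<j$, put $A=A_{i+1}$. Then $|A|\le k-1$, so $|X_l\cup A|\le2k-1\le\mathrm{tw}$ for every $l$. Choose the following transfers:

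- $c_l$ from $r(X_l)$ to $r(X_l\cup A)$ within $\beta(X_l)$, for $i\le l\le j$;
- $b'_l$ from $r(X_{l-1}\cup A)$ to $r(X_l\cup A)$ within $\beta(A_l\cup A)$, for $i<l\le j$.

The flow $b_l+c_l-b'_l-c_{l-1}$ is a circulation within $\beta(A_l)$, so it lies in $U_{l-1}$ or $U_l$. The sum of the $b'_l$ follows a walk within $\beta(A)$. It therefore differs from a single transfer $b'$ by an element of $U(A)$, which is $U_i$ or $U_{i+1}$. Summing over $l$ gives

$$b_i+\dots+b_j\equiv b_i+c_i-c_j+b'\pmod{U_i+\dots+U_j}.$$

This proves (7).

Since $f_T=P_T\cdots P_1f_0+z_T$, Lemma 4.3 bounds all flows in all plays by one constant $M$. Divide the labels by $2M$, and apply Lemma 3.9 with $y_s=1/(2M)$ and $y_{st}=0$. We obtain $\gamma_k\ge n/(2M)>0$. ∎

## 5 DISCUSSION AND CONCLUSIONS

For a fixed graph and a growing label set, we have determined the best worst-case guarantee that weak tree agreement can give at each noninteger size exponent above two. The guarantee changes only at integer exponents, and a single tree approaches it. On square grids and complete graphs, it reaches the LP value at about half the exponent of a junction tree.

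The results have several limits. They concern the worst case, and so are compatible with the small gaps observed on stereo problems in [9]. The constant in Theorem 3.2 depends on $G$ and $\varepsilon$, and we give no general estimate for it. The lower bound does not cover preprocessing that is nonlinear in the costs, or methods such as smoothing that can leave a WTA point.

Two questions remain open. We obtain gap exactly zero at exponent $w(G)$ whenever a ring or junction tree of that width covers all edges. For other graphs we obtain only an arbitrarily small gap, and we do not know whether zero is always possible. We also do not know whether $\gamma_k(G)$ is always an integer, as it is for $k=2$ and for complete graphs.

## APPENDIX A

### PROOF OF LEMMA 2.1

*Part 1.* Let $S$ be the closed set. For each entry $\omega$ of $T$, put $\theta^T_\omega=\theta_\omega/\rho_\omega$, where $\rho_\omega$ is the total probability of the trees containing it. Consider the labelings of $T$ that use only entries of $S$. They have energy zero, and so are minimizers. By closedness, each entry of $S$ on $T$ extends to such a labeling. Their projections therefore agree across trees.

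*Part 2.* The entries used by the agreeing minimizers form a closed set $S$.

Every labeling of a tree $T$ that uses only entries of $S$ minimizes $\theta^T$. Indeed, if two minimizers agree at a node, exchanging a branch at that node preserves their total energy, and so yields two minimizers. Repeating this exchange builds the given labeling edge by edge.

Next we find a feasible $\tau$ supported on $S$. In a tree component, extend any label in $S$ to a labeling. In a component with a cycle, walk around the cycle choosing pairs in $S$, until a label at the starting node repeats. Average over the laps between its two occurrences, and extend the result along the attached trees.

On each $T$, the vector $\tau$ is a mixture of labelings using only entries of $S$. Hence the bound equals $\langle\theta,\tau\rangle\ge\mathrm{LP}(\theta)$. The reverse inequality is weak duality. ∎

## APPENDIX B

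### PROOF OF LEMMA 4.3

Write $U=U_1+\dots+U_T$ and $Q=P_T\cdots P_1$. Let $\pi_W$ denote the orthogonal projection onto a subspace $W$. Each $P_i$ commutes with $\pi_U$ and fixes $U^\perp$.

*Step 1.* We show that there is a constant $c$, depending only on $\mathcal U$, such that

$$\|\pi_UQz\|^2\le c\,(\|z\|^2-\|Qz\|^2)\qquad\text{for all }z.\tag{8}$$

We construct constants $c_d$ valid for $\dim U\le d$, starting with $c_0=0$. Suppose that $\dim U=d\ge1$, and let $i$ be the first index with $U_1+\dots+U_i=U$. Put

$$W=U_1+\dots+U_{i-1},\qquad z'=P_{i-1}\cdots P_1z,\qquad \delta=\|z\|^2-\|Qz\|^2.$$

By induction, $\|\pi_Wz'\|^2\le c_{d-1}\delta$. By Pythagoras' theorem, $\|\pi_{U_i}z'\|^2\le\delta$. Since $U=W+U_i$ and only finitely many pairs $(W,U_i)$ occur, there is a uniform $\Lambda\ge1$ with

$$\|\pi_Uz'\|^2\le\Lambda\big(\|\pi_Wz'\|^2+\|\pi_{U_i}z'\|^2\big).$$

The remaining projections do not increase the norm of the $U$-component. So $c_d=\Lambda(c_{d-1}+1)$ works, proving (8).

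It follows that the restriction of $Q$ to $U$ has norm at most $\lambda=\sqrt{c/(c+1)}<1$.

*Step 2.* We construct bounds $C_d$ on $\|z_T\|$ valid for $\dim U\le d$. The $U^\perp$-component of $z_T$ equals that of $b_1+\dots+b_T$, so its norm is at most $B$. In particular, we can take $C_0=B$.

Suppose that $\dim U=d\ge1$. Split the indices into consecutive blocks, each as short as possible subject to its subspaces spanning $U$, followed by a remainder with smaller span. Condition (7) is inherited by subintervals.

A block acts as $z\mapsto Q'z+v$, where $Q'$ is the product of its projections and $v$ is the result of running it from zero. Before its last step the span has dimension less than $d$. The last step adds a vector $P_ib_i$ of norm at most $B$, by (7). Thus $\|v\|\le C_{d-1}+B$.

By Step 1, $Q'$ contracts $U$ by the factor $\lambda$. At the end of every block, the $U$-component therefore has norm at most $(C_{d-1}+B)/(1-\lambda)$. The remainder adds at most $C_{d-1}$. Hence we can take

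$$C_d=\frac{C_{d-1}+B}{1-\lambda}+C_{d-1}+B.\qquad∎$$
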